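# An Exponential Lower Bound on the Learning Time of Adaptive Pattern Classifiers with Limited Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper shows that an adaptive classifier with a small memory cannot learn rapidly under every pattern distribution. The patterns are independent unit vectors in $n$ dimensions, linearly separable with margin $2^{-b}$, and memory is counted in words of $b$ bits. It is known that $O(n)$ words suffice for convergence, and that $O(n^2)$ words suffice to reach a fixed error rate from $O(n)$ patterns. For $0<\delta<1/2$, large $n$, and $b\ge n^2$, it is proved that every learning rule with $n^{3/2-\delta}$ words has a fixed separable distribution on which its error rate is still nearly one half after $2^{n^{\delta/5}}$ patterns. The rule may be nonlinear, randomized, time-dependent, and computationally unbounded. For a randomly chosen separating hyperplane, whose margin holds for all but a fraction $2^{-n}$ of the patterns, the same delay occurs even if the memory is first filled with arbitrary information about the pattern distribution. The range between $n^{3/2}$ and $n^2$ words is left open.**

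*Index Terms*—**Adaptive pattern classifier, learning of learning rules, linear decision function, lower bound, memory, rapidity of learning.**

## I. Introduction

The probabilistic-descent rule of Amari [1] has two attractions: it assumes no parametric form for the pattern distribution, and it stores no past patterns. Its speed, however, depends on how well a gain matrix $C$ is matched to the distribution. Amari therefore proposed that $C$ itself be learned. But $C$ has $n^2$ entries and occupies as much room as $n$ patterns. We ask whether this expense is necessary. Can some rule be fast under every distribution while keeping only a few weight vectors?

The question already arises for separable patterns. Let the margin be $2^{-b}$, and call $b$ bits a word. The perceptron uses $O(n)$ words, but its guarantee is $O(4^b)$ corrections [2]. With $O(n^2)$ words one can store $O(n)$ rounded patterns, separate them, and attain any fixed error rate [3]. The rescaled perceptrons, which run in time polynomial in $n$ and $b$, keep an $n\times n$ matrix [4], [5].

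We shall prove that, for $b\ge n^2$ and large $n$, every rule with $n^{3/2-\delta}$ words needs more than $2^{n^{\delta/5}}$ independent patterns, in the worst case, to do appreciably better than guessing. This memory holds $n^{1/2-\delta}$ complete weight vectors. The result therefore covers momentum, diagonal and sufficiently low-rank gain matrices, and any method of adapting them.

Exponential bounds of this type were first obtained by Raz for parity functions [6], and were extended to other families of nearly uncorrelated functions [7]. Linear classifiers can be learned from averages of the data [4], so those criteria do not give such a bound for them. For isotropic Gaussian regression to accuracy $\epsilon$ with subquadratic memory, Sharan, Sidford, and Valiant [8] proved that $\Omega(n\log\log(1/\epsilon))$ examples are needed. They conjectured a further cost for ill-conditioned distributions. Their bound has been raised to $\Omega(n\log(1/\epsilon))$ [9], which is still polynomial in the word length. The quadratic memory bounds of [10] and [11] concern, respectively, one pass over a worst-case sequence and a nearly minimal number of examples.

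Following Marsden *et al.* [12], Blanchard [13] obtained bounds exponential in the word length for finding a point in a convex set; see also [14]. There the algorithm must propose weight vectors, and the oracle in [13] changes with time. To our knowledge, no superpolynomial bound has been published for linear classifiers that can hold many weight vectors and receive independent examples from a fixed distribution.

Our patterns are sums of Gaussian components on $m$ widely separated scales, each masking the finer ones. We divide learning into rounds. We show that two rounds on masked patterns can be imitated by one round on the patterns with the coarsest mask removed. After all the masks are removed, a single nonadaptive observation remains, and it says almost nothing about the classes.

Several ideas are borrowed. Layers whose costs multiply appear in [13] and in the algorithms of [15]. The principle that a small memory cannot hold many vectors nearly orthogonal to a random matrix is from [12]. High moments of random projections are used in [8]. Our decomposition of a learning rule, and its use for simulation by queries, are modeled on the density-restoring partition of [16]. The passage from density bounds to Fourier energy is the classical one for Frostman measures [17].

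## II. Classifiers with Finite Memory

A classifier with $s$ bits of memory has at most $2^s$ states. At time $i$ it receives a pattern $x_i$ and its class $y_i$, and moves to a new state. The move is an arbitrary measurable function of $i$, the present state, $(x_i,y_i)$, and fresh random numbers. After $t$ examples it classifies a new pattern by another such function of the state and that pattern. Computation and storage within a step are unrestricted.

The patterns are drawn independently from a distribution $D$ on the unit sphere of $\mathbb R^n$, and $y_i=\operatorname{sgn}(w^\top x_i)$ for a unit vector $w$. Let $\operatorname{err}_t(D,w)$ be the probability of misclassifying the $(t+1)$st pattern. We write $P_V$ for the orthogonal projection on a subspace $V$, and put $Q_V=I-P_V$.

*Theorem 1:* Let $0<\delta<1/2$, let $n$ be sufficiently large, let $b\ge n^2$, and put $T_0=2^{n^{\delta/5}}$. Consider any classifier with at most $n^{3/2-\delta}b$ bits. There are a distribution $D$, that of a centered Gaussian vector divided by its length, and a subspace $\mathcal T$ of dimension at least $n/2-1$, with the following properties.

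1. For every unit $w\in\mathcal T$, we have $D\{|w^\top x|<2^{-b}\}\le 2^{-n}$.
2. For every initial state and every $t\le T_0$, there is a subspace $J$ of dimension at most $\sqrt n/\log n$ such that all unit $w\in\mathcal T$ satisfy

$$\operatorname{err}_t(D,w)\ge \frac12-\frac{|P_Jw|}{2}-\frac1{2T_0}. \tag{1}$$

*Corollary 1:* Under the same assumptions, fix the initial state and $t\le T_0$. There are a unit vector $w$ and a distribution $D'$, all of whose patterns satisfy $|w^\top x|\ge2^{-b}$, such that $\operatorname{err}_t(D',w)\ge 1/2-1/T_0$.

*Proof:* Take $w\in\mathcal T$ orthogonal to $J$, and condition $D$ on the margin. This changes the law of $t+1$ examples by at most $(t+1)2^{-n}\le1/(2T_0)$ in total variation. ∎

Theorem 1 is proved in Sections III–V. Logarithms have base 2. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Distances between probability laws are in total variation. Asymptotic notation refers to $n\to\infty$ with $\delta$ fixed, and is uniform in $b$ and in the classifier. The letter $c$ denotes positive absolute constants.

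Put $m=\lceil n^{\delta/5}\rceil+2$, let $k$ be the largest even integer not exceeding $n/(4m)$, and put

$$r=\Big\lfloor\frac{\sqrt n}{m^2\log n}\Big\rfloor,\quad B=2r,\quad L=\frac b{m+1},\quad \Gamma=\frac{kL}m,$$

$$S=3n^{3/2-\delta}b,\quad \sigma=2^{-L},\quad \rho=\sigma^{m+2},\quad R=2^{L/n^{3/2}}.$$

For large $n$ we have $m\le n^{1/10}$ and $L\ge n^{1.9}/2$, and therefore

$$S=o(rkL),\quad m^2r^2L=o(\Gamma),\quad nB\log(nR)=o(L),\quad m^2=o(\log R),\quad R\ge nL. \tag{2}$$

Let $\mathcal W=\mathbb R^{n\times B}$, and let $\mathcal B(s)$ be its ball of radius $s$ about the origin. By (2), the volumes of $\mathcal B(1)$ and $\mathcal B(2R)$ are $2^{\pm o(L)}$. Throughout, $N$ is uniform in $\mathcal B(1)$, and $X$ is a standard Gaussian matrix with $B$ columns. The Fourier transform on $\mathcal W$ is $\hat g(\Phi)=\int g(W)e^{-i\langle\Phi,W\rangle}dW$.

We use two facts about a standard Gaussian $p\times q$ matrix $G$ with $p\ge q$. First, its singular values lie within $\sqrt q+s$ of $\sqrt p$, except with probability $2e^{-s^2/2}$ [18]. In particular, if $A$ has at most $2k$ columns and $\|A\|\le3\sqrt n$, then

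$$\Pr\{|AX|>R/4\}\le2^{-kL}. \tag{3}$$

Second, if $p\ge16$ and $q\le p/2$, then

$$\mathbb E\det(G^\top G)^{-p/8}\le1. \tag{4}$$

Indeed, the determinant is a product of independent chi-square variables with $\nu>p/2$ degrees of freedom. The moment of order $-p/8$ of such a variable is $2^{-p/8}$ times the ratio of the values of the gamma function at $\nu/2-p/8$ and $\nu/2$. The gamma function increases on $[2,\infty)$.

## III. Two Properties of a Random Mask

Adding $A_1X$ to a block of patterns damps the frequency $\Phi$ by $\exp(-|A_1^\top\Phi|^2/2)$. We first show that the surviving frequencies of a prescribed spectrum lie close to one small subspace.

Define the *size* of a measure $\pi$ on $\mathcal W$ by

$$\operatorname{size}(\pi)=\sup_{H\succeq I_n}(\det H)^{-r}\int\det(I+\Phi^\top H^{-1}\Phi)^{-k/4}\,d\pi(\Phi). \tag{5}$$

Size is subadditive and does not exceed the total mass. For an $n\times k$ matrix $A_1$ and a subspace $V$, define the *defect*

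$$d(\pi;A_1,V)=\int_{|Q_V\Phi|>2^{L/4}}\exp(-|A_1^\top\Phi|^2)\,d\pi(\Phi). \tag{6}$$

*Lemma 1:* Let $\operatorname{size}(\pi)\le2^L$, and let $A_1$ be standard Gaussian. Except with probability $2^{-rkL/32}$, there is an $r$-dimensional $V$ with $d(\pi;A_1,V)\le2^{-kL/64}$.

*Proof:* Let $\mathcal E$ be the set of matrices for which no such $V$ exists. It is open, since the defect is lower semicontinuous and the set of subspaces is compact. For $H\succeq I$, let $\Pr_H$ be the law under which the columns of $A_1$ are independent $\mathcal N(0,H^{-1})$. Put

$$q(H)=(\det H)^{-k/8}\,{\Pr}_H(\mathcal E).$$

If $\det H\ge2^{rL/4}$, then $q(H)\le2^{-rkL/32}$.

Otherwise, let $V$ be spanned by the $r$ leading eigenvectors of $H$. The other eigenvalues are below $2^{L/4}$. For $\Phi$ in the region of integration of (6), put $H'=H+2\Phi\Phi^\top$. Then

$$\beta:=\frac{\det H'}{\det H}=\det(I+2\Phi^\top H^{-1}\Phi)\ge\operatorname{tr}(\Phi^\top H^{-1}\Phi)\ge2^{L/4}.$$

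Multiplying the measure $\Pr_H$ by $\exp(-|A_1^\top\Phi|^2)$ gives $\beta^{-k/2}\Pr_{H'}$. The defect of $V$ exceeds $2^{-kL/64}$ everywhere on $\mathcal E$. Integrating this inequality over $\mathcal E$ gives

$$q(H)\le2^{kL/64}\int_{|Q_V\Phi|>2^{L/4}}\beta^{-3k/8}q(H')\,d\pi
\le2^{kL/64-kL/32+L+r^2L/4}\,\sup q(H').$$

In the last step we used $\beta^{-k/8}\le2^{-kL/32}$ and (5). The coefficient is at most 1, because $r^2=o(k)$.

Each passage from $H$ to $H'$ multiplies the determinant by at least $2^{L/4}$. After at most $r$ passages we reach the first case. Hence $q(I)\le2^{-rkL/32}$. ∎

The next lemma turns a statement about most points of $\mathcal W$ into one about every point of a ball.

*Lemma 2:* Let $e:\mathcal W\to[0,1]$ satisfy $\int e\le2^{-kL/300}$, and let $A_2$ be a standard Gaussian $n\times k$ matrix. Except with probability $2^{-rkL}$,

$$\sup_{|\Delta|\le R}\ \mathbb E_{X,N}\,e(A_2X+\Delta+\rho N)\le2^{-c\Gamma}. \tag{7}$$

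*Proof:* Put $\varphi(\Delta)=\mathbb E_Xe(A_2X+\Delta)$, $\ell=\lfloor k/(2B)\rfloor$, and $\alpha=k/(4n)$. Let $G=[X_1,\dots,X_\ell]$ consist of independent copies of $X$. Given $G$, the matrix $A_2G$ has density at most $\det(G^\top G)^{-n/2}$. From $\min(1,z)\le z^\alpha$ and (4), we obtain

$$\mathbb E_{A_2}\varphi(\Delta)^\ell\le\mathbb E_G\min\Big\{1,\Big(\int e\Big)^\ell\det(G^\top G)^{-n/2}\Big\}\le\Big(\int e\Big)^{\alpha\ell}.$$

Integrate over $\Delta\in\mathcal B(2R)$ and apply Markov's inequality. Except with probability $2^{-rkL}$, Jensen's inequality then gives, for all $|\Delta|\le R$,

$$\mathbb E_N\varphi(\Delta+\rho N)\le\Big(\frac{\int_{\mathcal B(2R)}\varphi^\ell}{\operatorname{vol}\mathcal B(\rho)}\Big)^{1/\ell}
\le\big(2^{rkL}(2R/\rho)^{nB}\big)^{1/\ell}\Big(\int e\Big)^\alpha.$$

The first factor on the right is $2^{O(m^2r^2L)}=2^{o(\Gamma)}$. The second is at most $2^{-\Gamma/5100}$, since $\alpha\ge1/(17m)$. ∎

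## IV. What a Finite Memory Retains of a Masked Block

A *rule* is a family of measurable functions $f_o:\mathcal W\to[0,1]$ with $\sum_of_o=1$, indexed by at most $2^S$ outputs. Given $W$, it produces $o$ with probability $f_o(W)$. Each output carries a distinguished bit, called its *flag*.

We shall show that, behind a mask, the output depends on a small signal only through a few combinations of its rows and a few combinations of its columns. The columns come from the following decomposition.

*Lemma 3:* The restriction of each $f_o$ to $\mathcal B(R)$ is a finite sum of nonnegative *pieces* and a nonnegative remainder, with the following properties.

1. The remainders have total integral at most $2^{-kL+o(L)}$.
2. Each piece $a$ has a center $W_a$ and an invertible $B\times B$ matrix $\Lambda_a$ with $\|\Lambda_a\|\le1$. The probability density $g_a(W)$ proportional to $a(W_a+W\Lambda_a)$ is supported in $\mathcal B(1)$ and bounded by $2^{o(rkL)}$. The measure $|\hat g_a|^2d\Phi$ has size at most $2^{o(L)}$.
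3. There is a family of at most $2^{o(\Gamma)}$ invertible matrices of norm at most 1, each having at most $r/2$ singular values below $2^{-L/4}$. For every piece $a$, some member $\Lambda$ satisfies $\|\Lambda\Lambda_a^{-1}\|\le1$.

*Proof:* A *box of shape* $\Lambda$ is a set $W_0+\mathcal B(1)\Lambda$, where $\Lambda$ is invertible and $\|\Lambda\|\le1$. Its *score* for a function is the average of that function over the box, multiplied by $|\det\Lambda|^{k/16}$. Put $\theta=2^{-S-kL}$.

Start with the restricted $f_o$. While the supremum of the scores is at least $\theta$, choose a box attaining at least half of it. Remove, as a piece, the part of the current function lying in that box. Every chosen box has average at least $\theta/2$ and satisfies

$$|\det\Lambda_a|\ge(\theta/2)^{16/k}=2^{-o(rL)}. \tag{8}$$

The mass removed at each step is thus bounded below, and the process ends. The remainder has average below $\theta$ on every unit ball, so its integral is at most $\theta\operatorname{vol}\mathcal B(2R)$. Summing over $o$ proves part 1.

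The lower bound on the average gives the bound on $g_a$. Comparing the chosen box with boxes of shape $\Lambda\Lambda_a$, we also find that

$$\text{the average of }g_a\text{ on any box of shape }\Lambda\text{ is at most }2^{o(L)}|\det\Lambda|^{-k/16}. \tag{9}$$

For $\Theta\succ0$, let $\gamma_\Theta$ be the density on $\mathcal W$ with independent $\mathcal N(0,\Theta)$ rows. Put $\Theta'=\Theta/(1+\operatorname{tr}\Theta)$. By Jensen's inequality, $\mathbb E\gamma_I(W+N)\ge e^{-1/2}\gamma_I(W)$. Hence $\gamma_{\Theta'}$ is at most $\sqrt e$ times a mixture of uniform densities on boxes of shape $\Theta'^{1/2}$. Since $\Theta\succeq\Theta'$, (9) yields

$$\sup(g_a*\gamma_\Theta)\le\sup(g_a*\gamma_{\Theta'})\le2^{o(L)}(1+\operatorname{tr}\Theta)^{Bk/32}(\det\Theta)^{-k/32}.$$

Let $H\succeq I$. If $W$ has density $\gamma_\Theta$, then $H^{-1/2}W$ has density at most $(\det H)^r\gamma_\Theta$. Parseval's identity therefore gives

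$$\int|\hat g_a|^2\exp\big(-\tfrac12\operatorname{tr}(\Phi^\top H^{-1}\Phi\Theta)\big)d\Phi\le(2\pi)^{nB}(\det H)^r\sup(g_a*\gamma_\Theta).$$

Average this over $\Theta=G^\top G$, where $G$ is a standard Gaussian $(k/2)\times B$ matrix. The exponential averages to the integrand of (5). By the Cauchy–Schwarz inequality, (4), and

$$\mathbb E(1+\operatorname{tr}\Theta)^{Bk/16}\le(Bk)^{O(Bk)}=2^{o(L)},$$

the right side averages to at most $2^{o(L)}(\det H)^r$. This proves part 2.

For part 3, we round $\Lambda_a$ by left multiplications. First make it upper triangular with positive diagonal, using an orthogonal matrix. Next scale its rows by factors in $(1/2,1]$ so that the diagonal entries $s_j$ are powers of 2. Call the result $\Lambda_1$. To row $i$ add, successively for $j=i+1,\dots,B$, at most $1/B$ times row $j$ of $\Lambda_1$, so that entry $(i,j)$ becomes an integer multiple of $s_j/B$. Together these additions amount to multiplication by a matrix of norm at most 2 and determinant 1. Finally, divide by 2.

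The resulting $\Lambda$ satisfies $\|\Lambda\Lambda_a^{-1}\|\le1$, so $\|\Lambda\|\le1$. By (8), $\det\Lambda\ge2^{-o(rL)}$, so only $o(r)$ singular values are below $2^{-L/4}$. There are $(rL)^{O(B)}$ possible diagonals. For each, the other entries have at most $\prod_j(5B/s_j)^B=2^{o(r^2L)}$ possible values. Part 3 follows from (2). ∎

Give each piece a *label* $\lambda$, consisting of a matrix $\Lambda_\lambda$ as in part 3 and the flag of its output. Let $f_{o,\lambda}$ be the sum of the pieces of $f_o$ with label $\lambda$, and put $f_\lambda=\sum_of_{o,\lambda}$. The *spectrum* of the rule is

$$\pi_f=\sum_a\Big(\int a\Big)|\hat g_a|^2d\Phi+\sum_\lambda|\hat f_\lambda|^2d\Phi. \tag{10}$$

Its size is at most $2^{o(L)}$. For the first sum this follows from Lemma 3. For the second it follows from Parseval's identity and $\sum_\lambda f_\lambda\le1$.

*Theorem 2:* Fix a rule $f$, a matrix $A_1$ with $\|A_1\|\le2\sqrt n$, and an $r$-dimensional $V$ with $d(\pi_f;A_1,V)\le2^{-kL/128}$. For every $A_2$ with $\|A_2\|\le2\sqrt n$ outside a set of Gaussian probability $2^{-rkL}$, there is a randomized procedure of the following form.

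1. Given $\Delta\in\mathcal W$, it chooses a flag and a subspace $U\subset\mathbb R^B$ of dimension at most $r/2$.
2. Given in addition $hP_U$, for an otherwise unknown $h\in\mathcal W$, it chooses an output with that flag.

Put $A=[A_1,A_2]$. Whenever $|\Delta|\le R/2$, $P_Vh=0$, and $|h|\le2^{-0.9L}$, the law of this output is within $2^{-L/10}$ of the law of the output of $f$ on $AX+\Delta+h+\rho N$.

*Proof:* Put $\mathcal W_V=\{W:P_VW=0\}$, $\kappa=2^{-L/2}$, and $K=rk$. Note that $K=o(L)$. For $\|\Lambda\|\le1$, let $\nu_\Lambda$ be the law of $\kappa N'\Lambda$, where $N'$ is uniform in the unit ball of $\mathcal W_V$. Writing $\delta_0$ for the unit mass at the origin, define

$$\eta_\Lambda=(\delta_0-\nu_\Lambda)^{*K},\qquad \mu_\Lambda=\sum_{j<K}(\delta_0-\nu_\Lambda)^{*j}.$$

Both signed measures have norm at most $2^K$, and

$$\delta_0=\eta_\Lambda+\nu_\Lambda*\mu_\Lambda. \tag{11}$$

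Both terms of (11) are supported in $\mathcal W_V\cap\mathcal B(K\kappa)$. We show that the first term is negligible behind the mask, and that the second is insensitive to the unknown part of $h$.

Let $p$ be the law of $A_1X$. Let $g\ge0$ be supported in $\mathcal B(R)$, with $\int g\le2^{o(L)}$ and $g\le2^{o(rkL)}$. We claim that

$$\|\eta_\Lambda*p*g\|_1\le2^{o(L)}\Big(d(|\hat g|^2d\Phi;A_1,V)^{1/2}+2^{-kL}\Big). \tag{12}$$

By (3), the part outside $\mathcal B(2R)$ contributes at most $2^{-kL+o(L)}$. Inside that ball, use the Cauchy–Schwarz inequality and Parseval's identity. We have $|1-\hat\nu_\Lambda(\Phi)|\le\min(2,\kappa|Q_V\Phi|)$. Frequencies with $|Q_V\Phi|\le2^{L/4}$ thus contribute at most $2^{-KL/2}\|g\|_2^2\le2^{-2kL}$ to the squared $L^2$ norm. The others contribute at most $4^K$ times the defect. This proves (12).

Now let $a$ be a piece with label $\lambda$. Since $\|\Lambda_a\|\le1$, the measure $p$ is the convolution of the law of $A_1X\Lambda_a$ with another probability measure. Dropping the latter and changing variables gives

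$$\|\eta_{\Lambda_\lambda}*p*a\|_1\le\Big(\int a\Big)\|\eta_{\Lambda_\lambda\Lambda_a^{-1}}*p*g_a\|_1.$$

Let $f_{\rm rem}$ be the sum of the remainders, and define

$$e=\sum_{o,\lambda}|\eta_{\Lambda_\lambda}*p*f_{o,\lambda}|+\sum_\lambda|\eta_I*p*f_\lambda|+p*f_{\rm rem}.$$

Apply (12) to each $g_a$ and each $f_\lambda$, and sum by the Cauchy–Schwarz inequality. Since $\sum_a\int a\le2^{o(L)}$ and there are at most $2^{o(\Gamma)}$ labels,

$$\int e\le2^{o(\Gamma)-kL/256}\le2^{-kL/300}.$$

Moreover, $e\le2^{o(\Gamma)}$ everywhere, because $\sum_of_{o,\lambda}\le1$ for each label. The function $e$ does not depend on $A_2$, so Lemma 2 applies after division by this upper bound. Fix $A_2$ outside the exceptional set, and put

$$F_{o,\lambda}(W)=\mathbb Ef_{o,\lambda}(AX+W+\rho N),\qquad F_\lambda=\sum_oF_{o,\lambda}.$$

Then, everywhere in $\mathcal B(R)$,

$$\sum_{o,\lambda}|\eta_{\Lambda_\lambda}*F_{o,\lambda}|+\sum_\lambda|\eta_I*F_\lambda|\le2^{-c\Gamma}. \tag{13}$$

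Put $W^\circ=\Delta+h$. The remainder term in $e$ and (3) also give $\sum_\lambda F_\lambda(W^\circ)\ge1-2^{-c\Gamma}$.

Translating $\nu_\Lambda$ by $z\in\mathcal W_V$ changes it by at most $2nB|z\Lambda^{-1}|/\kappa$ in norm. This holds because two unit balls at distance $s<1$ both contain a ball of radius $1-s$. From (11), (13), and $\sum_\lambda F_\lambda\le1$, we obtain

$$\sum_\lambda|F_\lambda(\Delta)-F_\lambda(W^\circ)|\le2^{-0.4L+o(L)}. \tag{14}$$

Next put

$$F_\lambda^*=\sup\{F_\lambda(W^\circ+z):z\in\mathcal W_V,\ |z|\le2K\kappa\}.$$

The density of $\nu_I*|\mu_I|$ on $\mathcal W_V$ is at most $2^K$ times the height of that of $\nu_I$. By (11) and (13), $F^*_\lambda$ is therefore at most $2^{-c\Gamma}$ plus $2^K(3K)^{nB}$ times the average of $F_\lambda$ over $W^\circ+(\mathcal W_V\cap\mathcal B(3K\kappa))$. These averages sum to at most 1, so $\sum_\lambda F_\lambda^*\le2^{o(L)}$.

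Let $U_\lambda$ be spanned by the right singular vectors of $\Lambda_\lambda$ with singular values below $2^{-L/4}$. Put $W_\lambda=\Delta+hP_{U_\lambda}$. Then $W^\circ-W_\lambda\in\mathcal W_V$, and

$$|(W^\circ-W_\lambda)\Lambda_\lambda^{-1}|/\kappa\le2^{-0.15L}.$$

Apply (11) and (13) separately for each label. This gives

$$\sum_{o,\lambda}|F_{o,\lambda}(W_\lambda)-F_{o,\lambda}(W^\circ)|\le2^{o(\Gamma)-c\Gamma}+2^{-0.15L+o(L)}\sum_\lambda F^*_\lambda\le2^{-0.15L+o(L)}. \tag{15}$$

The procedure draws $\lambda$ with probability $F_\lambda(\Delta)$ and announces its flag and $U_\lambda$. On receiving $hP_{U_\lambda}$ it knows $W_\lambda$, and it draws $o$ with probability $F_{o,\lambda}(W_\lambda)/F_\lambda(W_\lambda)$. It acts arbitrarily on the missing probability and when a denominator vanishes.

The probabilities so assigned to the pairs $(o,\lambda)$ differ from $F_{o,\lambda}(W^\circ)$, in total, by at most the left side of (14) plus twice that of (15). Since the latter probabilities sum to at least $1-2^{-c\Gamma}$, the theorem follows. ∎

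## V. The Learning Time

We now introduce a class of learning systems that is preserved when a mask is removed.

A *machine of width* $T$ has at most $2^S$ states, each carrying a flag. It works in rounds on an unknown covariance matrix $\Sigma$. In round $i$ and state $M$, it names an $r$-dimensional subspace $V_{i,M}$. A fresh $n\times T$ matrix $Y$ with independent $\mathcal N(0,\Sigma)$ columns is drawn, and the machine is shown its projection on $V_{i,M}$. The machine may then ask at most $r$ questions. A question is a vector $u\in\mathbb R^T$, chosen in the light of everything seen in the round, and its answer is $Yu$. Finally, the machine selects its next state and forgets everything else. It may use fresh random numbers throughout.

Put $T'=2^{6m}T$ and $\epsilon=\sqrt{n/T'}$. Call an $n\times r$ matrix $Z$ a *frame* for $(\Sigma,V)$ if $\Sigma^{-1/2}Z$ is within $O(\epsilon)$, in operator norm, of an orthonormal basis of $\Sigma^{1/2}V$.

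*Lemma 4:* For each $(i,M)$ there is a rule $f^{i,M}$, independent of $\Sigma$, with the following property. Let $\Sigma\succeq\sigma^{2m+2}I$, let $Z$ be a fixed frame for $(\Sigma,V_{i,M})$, and let $\tilde Y$ have $B$ independent $\mathcal N(0,\Sigma)$ columns. Then the output of the rule on

$$W=[\sqrt{T'}Z,\,0]+\tilde Y+\rho N \tag{16}$$

is within $O(n8^{-m})$ in law of the next state of the machine.

*Proof:* Omitting $\rho N$ changes the law of $W$ by at most $\rho\|\Sigma^{-1/2}\|\le\sigma$, so we omit it. Write $W=[\sqrt{T'}\hat Z,\,W_1]$. Except with probability $e^{-cn}$, the matrix $\hat Z$ is again a frame.

Let $V$ be a basis matrix of $V_{i,M}$, and put $\Pi=\hat Z(V^\top\hat Z)^{-1}V^\top$. The rule runs the round on

$$\hat Y=\hat ZG+(I-\Pi)Y,$$

where $G$ is a standard Gaussian $r\times T$ matrix and $Y$ has $T$ independent $\mathcal N(0,\Sigma)$ columns. It acts arbitrarily if $\Pi$ is undefined.

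The rule can do this without knowing $\Sigma$. Since $V^\top(I-\Pi)=0$, the projection of $\hat Y$ does not involve $Y$. To answer the questions, the rule orthonormalizes them as they arrive, and uses the next column of $W_1$ as the product of $Y$ with each new direction. By rotational invariance, the answers have the correct joint law.

When $\hat Z$ is a frame, both $\Sigma^{-1/2}\Pi\Sigma^{1/2}$ and $\Sigma^{-1/2}\hat Z\hat Z^\top\Sigma^{-1/2}$ are within $O(\epsilon)$ of the orthogonal projection on $\Sigma^{1/2}V_{i,M}$. Given $\hat Z$, the columns of $\hat Y$ are therefore independent Gaussians whose covariance $\hat\Sigma$ satisfies

$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=O(\epsilon).$$

Their joint law has relative entropy $O(nT\epsilon^2)$ from the correct one. Pinsker's inequality gives the distance $O(\epsilon\sqrt{nT})=O(n8^{-m})$. ∎

*Theorem 3:* Consider a machine with at most $2^m$ rounds and width $T\le2^{6m^2}$. There are an $n\times2k$ matrix $A$ with $\|A\|\le3\sqrt n$ and $r$-dimensional subspaces $V^*_{i,M}$ with the following property. Suppose that

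$$\Sigma=AA^\top+\sigma^2\Sigma',\qquad \sigma^{2m}I\preceq\Sigma'\preceq n^2I, \tag{17}$$

and that the machine, working on $\Sigma$, enters round $i$ in any state $M$. Then one round of width $T'$ on $\Sigma'$, naming $V^*_{i,M}$, can reproduce either of the following to within $n^28^{-m}$ in law:

1. the state after rounds $i$ and $i+1$, using at most $r$ questions;
2. the flag after round $i$, using no questions.

The imitating procedures do not depend on $\Sigma'$.

*Proof:* We first choose $A$. Let $\pi_{i,M}$ be the spectrum of $f^{i,M}$ plus the $r$-dimensional Lebesgue measure on the matrices $[v,0,\dots,0]$ with $v\in V_{i,M}$. By eigenvalue interlacing, the restriction of the form $H^{-1}$ to any subspace has determinant at least $1/\det H$ when $H\succeq I$. The added measure thus has size at most

$$\int_{\mathbb R^r}(1+|u|^2)^{-k/4}du\le2^{O(r)}.$$

Define

$$\pi^+_{i,M}=\pi_{i,M}+\sum_o\Big(\int_{\mathcal B(R)}f_o^{i,M}\Big)\pi_{i+1,o}, \tag{18}$$

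omitting the sum in the last round. This measure has size at most $2^{o(L)}$.

There are at most $2^{m+S}=2^{o(rkL)}$ pairs $(i,M)$. By Lemma 1, we can fix $A_1$ with $\|A_1\|\le2\sqrt n$ and subspaces $V^*_{i,M}$ such that every pair satisfies

$$d(\pi^+_{i,M};A_1,V^*_{i,M})\le2^{-kL/64}.$$

Fix $(i,M)$, and write $V^*=V^*_{i,M}$, $P=P_{V^*}$, and $Q=I-P$. Call a pair $(j,o)$ *good* if $d(\pi_{j,o};A_1,V^*)\le2^{-kL/128}$. The pair $(i,M)$ is good. Let $f_{\rm bad}$ be the sum of $f^{i,M}_o$, restricted to $\mathcal B(R)$, over those $o$ for which $(i+1,o)$ is not good. By (18), $\int f_{\rm bad}\le2^{-kL/128}$.

For a good pair, the named subspace $V=V_{j,o}$ satisfies

$$|Qv|\le2^{L/2}|A_1^\top v|\qquad(v\in V). \tag{19}$$

Otherwise, some $v\in V$ has $|Qv|=2^{L/2}$ and $|A_1^\top v|<1$. The ball of radius $1/n$ about $v$ in $V$ would then contribute $2^{-o(L)}$ to the defect.

By a union bound over $2^{o(rkL)}$ events, we can fix $A_2$ with $\|A_2\|\le2\sqrt n$ such that two things hold for every $(i,M)$. First, Theorem 2 applies, with the subspace $V^*_{i,M}$, to the rule of every good pair. Second, (7) holds for the convolution of $f_{\rm bad}$ with the law of $A_1X$. Put $A=[A_1,A_2]$.

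We now imitate one round for a good pair with named subspace $V$. The imitating round has a matrix $Y'$ with $\mathcal N(0,\Sigma')$ columns, and sees $PY'$. Take half of its columns. Divide them into a block $Y_1$ of $T''=T'/2-B$ columns and a block $Y_2$ of $B$ columns. Let the columns of $O_1$ be an orthonormal basis of the row space of $PY_1$, and put

$$Z'=Y_1O_1/\sqrt{T''}.$$

Except with probability $e^{-cn}$, the matrix $Z'$ is a frame for $(\Sigma',V^*)$. To see this, split the standard Gaussian matrix $\Sigma'^{-1/2}Y_1$ into its projection on $\Sigma'^{1/2}V^*$ and the rest. The projection has the row space spanned by $O_1$, and its $r$ nonzero singular values are $\sqrt{T''}+O(\sqrt n)$. The rest is independent of $O_1$, and its product with $O_1$ has norm $O(\sqrt n)$.

Let the columns of $\binom{E_1}{E_2}$ be an orthonormal basis of the space of vectors

$$(A^\top v,\ \sigma Z'^\top Pv),\qquad v\in V, \tag{20}$$

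and put $Z=AE_1+\sigma Z'E_2$. Observe that $O_1$, $E_1$, and $E_2$ can be computed from $PY'$.

We claim that $Z$ is a frame for $(\Sigma,V)$. Put

$$G=[A,\sigma\Sigma'^{1/2}],\qquad \Omega=\operatorname{diag}(I_{2k},\Sigma'^{-1/2}Z').$$

Then $\Sigma=GG^\top$ and $[A,\sigma Z']=G\Omega$. For $v\in V$, put $\xi=(A^\top v,\sigma\Sigma'^{1/2}Pv)$, so that the vector (20) is $\Omega^\top\xi$. By (19),

$$|\xi-G^\top v|\le\sigma n|Qv|\le\epsilon|G^\top v|=\epsilon|\Sigma^{1/2}v|.$$

The matrix $\Omega\Omega^\top$ is within $O(\epsilon)$ of an orthogonal projection that fixes $\xi$. Since $\|\Sigma^{-1/2}G\|=1$, it follows that

$$|\Omega^\top\xi|=(1+O(\epsilon))|\Sigma^{1/2}v|,\qquad
|\Sigma^{-1/2}G\Omega\,\Omega^\top\xi-\Sigma^{1/2}v|=O(\epsilon)|\Sigma^{1/2}v|.$$

By the first relation, the space (20) has dimension $r$, and its basis comes from a basis $V^\circ$ of $V$ for which $\Sigma^{1/2}V^\circ$ has singular values $1+O(\epsilon)$. By the second, $\Sigma^{-1/2}Z$ is within $O(\epsilon)$ of $\Sigma^{1/2}V^\circ$. This proves the claim.

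The matrix $\tilde Y=AX+\sigma Y_2$ has independent $\mathcal N(0,\Sigma)$ columns and is independent of $Z$. By Lemma 4, it suffices to reproduce the output of the rule on (16). Put

$$Y^\circ=[\sqrt{T'}Z'E_2,\,0]+Y_2,\qquad \Delta=[\sqrt{T'}AE_1,\,0]+\sigma PY^\circ,\qquad h=\sigma QY^\circ.$$

Then (16) equals $AX+\Delta+h+\rho N$. The matrix $Y^\circ$ is $Y'$ times a known matrix. Hence $\Delta$ is known, and each product $hu$ costs one question. Except with probability $e^{-cn}$, both $|Y^\circ|$ and $|\Delta|$ are at most $2^{O(m^2)}$, so the hypotheses of Theorem 2 hold. Applying that theorem for each value of $Y'$, we imitate the round with error $O(n8^{-m})$ and at most $r/2$ questions. The flag is drawn before any question is asked, which proves part 2.

For part 1, let $o$ be the state just obtained. By (3), Theorem 2, and (7) for $f_{\rm bad}$, the pair $(i+1,o)$ is good except with probability $O(n8^{-m})$. Repeat the construction for that pair, with the same $V^*$ and the other half of the columns of $Y'$. ∎

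*Proof of Theorem 1:* We build a machine of width 1 with $2^{m-1}$ rounds. Its state consists of the state of the classifier, a time $t\le T_0$, a flag, and a unit vector $v$ from a fixed $2^{-b}$-net of the sphere. The net can be taken to have at most $2^{n(b+2)}$ points, so there are at most $2^S$ states.

In each round the machine obtains the single column $x$ with one question. From it, the machine forms the example

$$\tilde x=\frac{x-(v^\top x)v}{|x-(v^\top x)v|},\qquad y=\operatorname{sgn}(v^\top x). \tag{21}$$

It trains the classifier on the first $t$ examples. It sets the flag to 1 if the next example is classified correctly, and to 0 otherwise. Thereafter it keeps its state.

Apply part 1 of Theorem 3 successively $m-1$ times, each time halving the number of rounds. Then apply part 2 to the remaining round. The widths stay at most $2^{6m^2}$. We obtain matrices $A^{(1)},\dots,A^{(m)}$ that do not depend on the initial state. Let

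$$x=\sum_{j=1}^m\sigma^{j-1}A^{(j)}g_j+\sigma^mz,\qquad z\sim\mathcal N(0,\Psi),\qquad \sigma^2I\preceq\Psi\preceq2I, \tag{22}$$

where the $g_j$ are independent standard Gaussian vectors. Condition (17) holds at every level, and the errors add up to at most $n^24^{-m}$.

Consequently, for every initial state there is an $r$-dimensional $V^*$ with the following property:

$$\text{if }P_{V^*}\Psi P_{V^*}=P_{V^*}\Psi'P_{V^*},\text{ then the final flags under }\Psi\text{ and }\Psi'\text{ are within }2n^24^{-m}. \tag{23}$$

Indeed, the last imitating round sees nothing but the projection of its data on $V^*$.

The vectors orthogonal to all columns of all $A^{(j)}$ form a space of dimension at least $n/2$. Take for $v$ a net point within $2^{-b}=\sigma^{m+1}$ of a unit vector of this space. Let $\mathcal T$ consist of the vectors of this space that are orthogonal to $v$. For $u\perp v$ with $|u|\le1$, put

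$$\Psi_u=I+(1-\sigma^2)(vu^\top+uv^\top).$$

These matrices satisfy the bounds in (22). The component of $z$ orthogonal to $v$ has the same law for all $u$. So does $\tilde x$, and we call its law $D$.

Since $|A^{(j)\top}v|\le3\sqrt n\,\sigma^{m+1}$, the class $y$ equals $\operatorname{sgn}(v^\top z)$ except with probability $O(\sqrt n\,\sigma)$.

Let $w\in\mathcal T$ be a unit vector. Then $w^\top x=\sigma^mw^\top z$, and $w^\top z$ is standard Gaussian. Hence

$$D\{|w^\top\tilde x|<2^{-b}\}\le\Pr\{|w^\top z|<\sqrt\sigma\}+\Pr\{|x|>1/\sqrt\sigma\}\le\sqrt\sigma+n^3\sigma\le2^{-n}.$$

This proves part 1.

Under $\Psi_w$, the variables $v^\top z$ and $w^\top z$ have correlation $1-\sigma^2$. Thus $y=\operatorname{sgn}(w^\top\tilde x)$ except with probability $O(\sqrt n\,\sigma)$ per example. The final flag is 1 with probability

$$1-\operatorname{err}_t(D,w)+O(2^m\sqrt n\,\sigma). \tag{24}$$

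Let $J$ be the projection of $V^*$ on the orthogonal complement of $v$, and put $u=P_Jw$. Then $a^\top u=a^\top w$ for all $a\in V^*$, so (23) applies to $\Psi_w$ and $\Psi_u$.

Under $\Psi_u$, suppose that a predictor is given the past, all the $g_j$, and the whole component of $z$ orthogonal to $v$. Its best guess of $\operatorname{sgn}(v^\top z)$ is $\operatorname{sgn}(u^\top z)$, which is correct with probability at most

$$\frac12+\frac{\arcsin|u|}{\pi}\le\frac12+\frac{|u|}2.$$

The classifier knows no more than this predictor. Comparing with (24) by means of (23), we get

$$\operatorname{err}_t(D,w)\ge\frac12-\frac{|P_Jw|}2-2n^24^{-m}-O(2^m\sqrt n\,\sigma).$$

Since $2^m\ge4T_0$ and $\dim J\le r$, this proves (1). ∎

## VI. Learning of Learning Rules and Dynamical Behavior

In Theorem 1, one distribution serves for all initial states. We can therefore allow the classifier to be prepared in advance.

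*Corollary 2:* Under the assumptions of Theorem 1, let $w$ be uniform on the unit sphere of $\mathcal T$. Let the initial state be any random variable independent of $w$, whose law may depend arbitrarily on $D$ and $\mathcal T$. Then, for every $t\le T_0$,

$$\mathbb E\operatorname{err}_t(D,w)\ge\frac12-n^{-1/4}. \tag{25}$$

*Proof:* For each initial state, $\mathbb E|P_Jw|^2\le\dim J/\dim\mathcal T\le n^{-1/2}$. Average (1). ∎

The initial state may encode a gain matrix in compressed form, or any other choice among learning rules, computed from exact knowledge of $D$. As long as this information and the working memory together fit in $n^{3/2-\delta}$ words, (25) applies. By contrast, suppose that the full matrix which whitens the underlying Gaussian is stored. The transformed and renormalized patterns are then uniform on a sphere, where the perceptron is fast [19].

Corollary 2 also bounds the response to a sudden change. Let a time-invariant classifier with this memory be trained on $D$ for an arbitrarily long time. Then replace the separating vector by a fresh uniform unit vector of $\mathcal T$. The pattern distribution has not changed, and all but a fraction $2^{-n}$ of the patterns have margin at least $2^{-b}$. Nevertheless, the mean error rate stays at least $1/2-n^{-1/4}$ for the next $T_0$ steps.

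## VII. Conclusion

For separable patterns with margin $2^{-b}$ and $b\ge n^2$, we have shown that $n^{3/2-\delta}$ words of memory force a worst-case learning time of at least $2^{n^{\delta/5}}$ when $n$ is large. With $O(n^2)$ words, a linear number of patterns suffices. The delay occurs with independent examples from a fixed distribution, and prior adaptation to that distribution does not remove it.

Three problems remain. The first is the exact threshold of memory. We expect it to lie near $n^2$ words, but have not proved this. Our argument loses factors $2^{O(m^2r^2L)}$ against a gain $2^{-ckL/m}$, and this confines it below $n^{3/2}$ words. The second is the margin. We used $b\ge n^2$ to absorb volume factors, and the result says nothing about margins polynomial in $1/n$, or about the polynomial condition numbers in the conjecture of [8]. The third is the exponent $\delta/5$, which we do not claim to be optimal.

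## References

[1] S. Amari, "A theory of adaptive pattern classifiers," *IEEE Trans. Electronic Computers*, vol. EC-16, pp. 299–307, 1967.

[2] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, 1962.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

[4] A. Blum, A. Frieze, R. Kannan, and S. Vempala, "A polynomial-time algorithm for learning noisy linear threshold functions," *Algorithmica*, vol. 22, 1998.

[5] J. Dunagan and S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Math. Programming*, vol. 114, 2008.

[6] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," *Proc. FOCS*, 2016.

[7] S. Garg, R. Raz, and A. Tal, "Extractor-based time-space lower bounds for learning," *Proc. STOC*, 2018.

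[8] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *Proc. STOC*, 2019; arXiv:1904.08544.

[9] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, September 2026.

[10] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," *Proc. COLT*, 2019; arXiv:1902.03498.

[11] G. Brown, M. Bun, and A. Smith, "Strong memory lower bounds for learning natural models," *Proc. COLT*, 2022; arXiv:2206.04743.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *Proc. COLT*, 2022.

[13] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," *Proc. FOCS*, 2024; arXiv:2404.06720.

[14] J. Yu and M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320, 2026.

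[15] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan, "Big-step-little-step: Efficient gradient methods for objectives with multiple scales," *Proc. COLT*, 2022.

[16] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[17] P. Mattila, *Fourier Analysis and Hausdorff Dimension*. Cambridge: Cambridge University Press, 2015.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, 2001.

[19] E. B. Baum, "The perceptron algorithm is fast for nonmalicious distributions," *Neural Computation*, vol. 2, 1990.
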